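\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lme}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\ctg}{\mathrel{\triangleleft}}

\title{Sequential Transport without Regularity Assumptions:\\ Consistency and the Role of the Mediator Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
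Sequential transport (ST) builds unit-level mediator counterfactuals by composing conditional quantile maps along a directed acyclic graph (DAG). It is known to be consistent if conditional densities exist, the conditional distribution functions are strictly increasing, the quantiles are continuous in the parents, and the fitted laws converge uniformly. We show that, for the kernel estimator with randomized ranks, the first condition alone suffices, on every DAG. We then determine when densities can be dropped as well. The estimator is consistent for every treated distribution if and only if any two parents of a node are adjacent or have no common ancestor. Densities can be dropped in the untreated group if and only if the DAG has no directed path with two edges. Adding one optimal matching per node restores consistency on all DAGs. The only condition left is that conditional atoms in the untreated group have fixed locations, and no estimator can do without it. Unit-level direct and indirect effects are consistent under overlap and a first moment, with no continuity of the outcome regression.
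\end{abstract}

\section{Introduction}

Mediation analysis splits the effect of a treatment into a part carried by intermediate variables and a direct remainder \citep{RG92,Pearl01}. To do this for one individual, we need the values that the individual's mediators would take under the other treatment. Transport methods supply such values from the two group distributions \citep{DL24}. When the mediators are ordered by a DAG, one can move them one at a time, keeping each conditional rank fixed \citep{PM20,FM25}. This is \emph{sequential transport} (ST).

\citet{FM26} base a mediation analysis on ST, and prove that the estimated counterfactual and effects of a unit are consistent (their Theorems 5.1 and 5.2). They assume conditional densities or finite supports (A1), strictly increasing conditional distribution functions (A2), uniform convergence of the fitted distribution and quantile functions (A3), and continuity of the quantiles in the parents (A5). For the effects they also need a continuous, uniformly estimated outcome regression (A8). These conditions are restrictive. In particular, (A3) fails for kernel quantiles of a Gaussian mediator, since the fitted quantile function is bounded and the true one is not.

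For a single regression, no such conditions are needed: local averaging is consistent for every distribution \citep{Stone77,DW80,DMP23}. That theory concerns a test point drawn from the design distribution. ST evaluates each fitted law at the output of earlier fitted maps. Without continuity, nothing obviously prevents this output from falling in the small set where the next fit is poor.

The closest results come from adapted optimal transport. A binned empirical measure converges in adapted Wasserstein distance without continuity assumptions \citep{BBBW22,AH24}, and therefore so does its Knothe--Rosenblatt quantile process \citep{BPP23}; see \citet{AW26} for bivariate copulas. There, each variable is conditioned on all its predecessors, and the quantile process is fed exact uniform ranks. \citet{BE25} condition on parents only. They obtain Wasserstein rates for the joint law, assuming Lipschitz kernels and fully connected parent sets. These results do not cover an arbitrary DAG, or ranks estimated from a second sample. We will see that each of these two features can cause inconsistency.

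\paragraph*{Contributions.}
We study the counterfactual of a sampled untreated unit, with conditional laws that are only measurable in the parents.
\begin{itemize}
\item \textbf{Consistency under (A1) alone.} Kernel ST with randomized ranks is consistent on every DAG, without (A2), (A3) or (A5). A node with $k$ parents needs only $h\to0$ and $nh^k\to\infty$ (Theorem~\ref{thm:main}). The effects are consistent without (A8) (Theorem~\ref{thm:effects}).
\item \textbf{An exact classification of graphs.} For each group, we characterize the DAGs on which densities can be dropped too (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:table}).
\item \textbf{An estimator for all graphs.} A matched version of ST is consistent on every DAG without densities, and its one remaining condition cannot be deleted (Theorem~\ref{thm:matched} and Proposition~\ref{prop:atoms}).
\end{itemize}

Section~\ref{sec:st} defines the estimands and estimators, and Section~\ref{sec:theory} states the guarantees. Section~\ref{sec:ex} gives examples and Section~\ref{sec:disc} discusses the scope of the results. Appendix~\ref{app:tools} collects the tools and Appendix~\ref{app:proofs} contains the proofs.

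\section{Sequential transport on a mediator DAG}\label{sec:st}

\subsection{Mediator DAG and notation}

Let $A\in\{0,1\}$ be the treatment, $\bX=(X_1,\dots,X_d)$ the real-valued mediators and $Y$ the outcome. Categories are coded by integers. In the known DAG $\G$, node $j$ has parent set $\pa(j)$, of size $k_j$, and $\bZ_j=\bX_{\pa(j)}$. A \emph{root} has no parent, a \emph{sink} has no child, and any other node is \emph{interior}. Each node counts as its own ancestor. We number the nodes in a topological order in which the non-sinks are $1,\dots,s$.

In group $a$ the mediators have law
\[
\nu_a(d\boldsymbol x)=\prod_{j=1}^d P_{a,j}(dx_j\mid\bz_j),
\]
and $Q_{a,j}(\cdot\mid\bz)$ is the quantile function of $P_{a,j}(\cdot\mid\bz)$. We observe two independent i.i.d.\ samples, with rows $(\bX^{a,m},Y^{a,m})$, $m\le n_a$. Limits are taken along any sequence with $n_0,n_1\to\infty$. The \emph{unit} under study is the first untreated row, written $(\bX,Y)$. It is used in the fits like any other row. We write $\mathcal S$ for all the other rows of both samples.

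\subsection{Sequential transport}

\paragraph*{Population version.}
For a law $P$ on $\RR$, the randomized rank is $\rho(x,v;P)=P(-\infty,x)+vP\{x\}$ \citep{Rus09}. Each untreated unit carries independent uniform variables $V_1,\dots,V_d$. Define recursively
\begin{equation}\label{eq:pop}
U_j=\rho\bigl(X_j,V_j;P_{0,j}(\cdot\mid\bZ_j)\bigr),\qquad
X_j^\dagger=Q_{1,j}(U_j\mid\bZ_j^\dagger),
\end{equation}
where $\bZ^\dagger_j=\bX^\dagger_{\pa(j)}$. Then $\bU$ is uniform on $(0,1)^d$ and $\bX^\dagger\sim\nu_1$. If $P_{0,j}(\cdot\mid\bZ_j)$ has no atoms, $V_j$ plays no role and \eqref{eq:pop} is the monotone transport of \citet{FM26}. Their rule for unordered categories is covered by Proposition~\ref{prop:labels}.

\paragraph*{Kernel version.}
Let $K_h(\bz)=\kappa(|\bz|/h)$ and
\begin{equation}\label{eq:kernel}
\widehat P_{a,j}(B\mid\bz)=\frac{\sum_m K_{h_{a,j}}(\bz-\bZ_j^{a,m})\,\one\{X_j^{a,m}\in B\}}{\sum_m K_{h_{a,j}}(\bz-\bZ_j^{a,m})},
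\end{equation}
with all weights equal to $1$ at a root. With $\widehat Q_{a,j}$ the corresponding quantile function, \emph{kernel ST} is
\begin{equation}\label{eq:st}
\widehat U_j=\rho\bigl(X_j,V_j;\widehat P_{0,j}(\cdot\mid\bZ_j)\bigr),\qquad
X_j^\star=\widehat Q_{1,j}(\widehat U_j\mid\bZ_j^\star).
\end{equation}
This is the estimator of \citet[Appendix A.2]{FM26}, except that the jump at the unit's own value is randomized. In the absence of ties, this moves the rank by at most the unit's normalized weight, which tends to zero.

Let $\Phi(\bu)$ and $\widehat\Phi(\bu)$ be the outputs of the quantile recursions in \eqref{eq:pop} and \eqref{eq:st} when the ranks are $\bu$. Thus $\bX^\dagger=\Phi(\bU)$ and $\bX^\star=\widehat\Phi(\widehat\bU)$.

\subsection{Matched sequential transport}

\emph{Matched ST} puts the untreated units in random order and transports all of them together, node by node. At a non-root node $j$, let $\bZ_j^{\star,i}$ be the transported parents of unit $i$.
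\begin{enumerate}
\item Among couplings $\pi$ of the uniform laws on $\{1,\dots,n_0\}$ and $\{1,\dots,n_1\}$, minimize $\sum_{i,m}\pi_{im}\,(|\bZ_j^{\star,i}-\bZ_j^{1,m}|\wedge1)$.
\item For each $i$, draw a treated row $m(i)$ with probabilities $(n_0\pi_{im})_m$.
\item Set $X_j^{\star,i}=\widehat Q_{1,j}(\widehat U^i_j\mid\bZ_j^{1,m(i)})$.
\end{enumerate}
Roots and ranks are handled as in \eqref{eq:st}. The matching only selects the point at which the fitted law is evaluated, and leaves earlier coordinates unchanged.

\subsection{Direct and indirect effects}

Let $\mu_a(\boldsymbol x)=\EE[Y\mid A=a,\bX=\boldsymbol x]$. The indirect, direct and total effects of the unit are
\[
\delta^\dagger=\mu_0(\bX^\dagger)-\mu_0(\bX),\qquad
\zeta^\dagger=\mu_1(\bX^\dagger)-\mu_0(\bX^\dagger),\qquad
\tau^\dagger=\delta^\dagger+\zeta^\dagger.
\]
The estimates $(\widehat\delta,\widehat\zeta,\widehat\tau)$ replace $\bX^\dagger$ by $\bX^\star$, and $\mu_a$ by the Nadaraya--Watson estimate $\widehat\mu_a$ with weights $K_{g_a}$. For matched ST, we apply steps 1 and 2 once more to the full vectors, and use the matched treated profile in place of $\bX^\star$.

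\section{Theoretical guarantees}\label{sec:theory}

\subsection{Setting and assumptions}

\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} The function $\kappa:[0,\infty)\to(0,1]$ is continuous and nonincreasing, with $\kappa(0)=1$ and $\int_0^\infty r^{d-1}\kappa(r)\,dr<\infty$. The bandwidths are deterministic, with $h_{a,j}\to0$ and $n_ah_{a,j}^{k_j}\to\infty$.
\item\label{B2} For each $j$, the atoms of the laws $P_{0,j}(\cdot\mid\bz)$ lie in a countable set that does not depend on $\bz$.
\end{enumerate}
The Gaussian kernel satisfies \ref{B1}. Assumption~\ref{B2} allows all atomless conditional laws, as well as counts, categories and zero-inflated variables.

We say that $\nu_a$ is \emph{dominated at $j$} if $P_{a,j}(dx\mid\bz)=f(x\mid\bz)\,\sigma(dx)$ for a $\sigma$-finite measure $\sigma$ and a measurable $f$. This always holds at a root. We call $\nu_a$ \emph{dominated} if it is dominated at every interior node. Condition (A1) asks that $\sigma$ be Lebesgue measure or a finite counting measure, at all nodes and in both groups. It therefore implies both domination and \ref{B2}.

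We call $\G$ \emph{weakly moral} if any two parents of a node are adjacent or have no common ancestor. Examples are DAGs with fully connected parent sets, polytrees, and all DAGs with at most three nodes.

For random elements $W_n$ and laws $\lambda_n$, we write $W_n\ctg\lambda_n$ for \emph{contiguity}: $\lambda_n(B_n)\to0$ implies $\PP(W_n\in B_n)\to0$.

\subsection{Estimated ranks and estimated quantiles}

The fitted map $\widehat\Phi$ may be inaccurate on a small set of ranks, and this set depends on the data. Convergence of $\widehat\bU$ does not show that it avoids this set. Part (ii) below does.

\begin{prop}[Estimated ranks]\label{prop:ranks}
Assume \ref{B1}--\ref{B2}.
\begin{enumerate}[label=(\roman*)]
\item $\widehat\bU\pto\bU$.
\item If $\nu_0$ is dominated at nodes $1,\dots,t$, then $(\mathcal S,\widehat\bU_{1:t})\ctg\mathcal L(\mathcal S)\otimes\Leb_{(0,1)^t}$.
\end{enumerate}
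\end{prop}

For the treated group we consider two alternative conditions.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\nu_1$ is dominated.
\item\label{C2} $\G$ is weakly moral, and $h_{1,p}=O(h_{1,j})$ whenever $p$ is a non-root parent of $j$.
\end{enumerate}
Condition \ref{C1} places no restriction on the graph, and \ref{C2} places none on $\nu_1$.

\begin{prop}[Fitted laws at fitted parents]\label{prop:chain}
Assume \ref{B1}, and \ref{C1} or \ref{C2}. Let $\bU^\circ$ be uniform on $(0,1)^d$ and independent of $\mathcal S$. For every $j$ and every Borel set $B$,
\[
\widehat P_{1,j}\bigl(B\mid\widehat\Phi_{\pa(j)}(\bU^\circ)\bigr)-P_{1,j}\bigl(B\mid\Phi_{\pa(j)}(\bU^\circ)\bigr)\pto0 .
\]
\end{prop}

\subsection{Consistency of sequentially transported mediators}

\begin{thm}[Consistency of kernel ST]\label{thm:main}
Assume \ref{B1}--\ref{B2}, that $\nu_0$ is dominated, and that \ref{C1} or \ref{C2} holds. Then
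\[
\bX^\star\pto\bX^\dagger .
\]
In particular, under \ref{B1}, condition (A1) alone gives consistency on every DAG.
\end{thm}

By symmetry, an equivalent statement is that the proportion of untreated units with error above any $\epsilon>0$ tends to zero in probability. No relation between $n_0$ and $n_1$ is needed, and the sample is not split.

For a mediator with finitely many levels, let $p_{a,j}(\bz)$ be its vector of conditional probabilities. In place of \eqref{eq:pop}, one may use a measurable \emph{label rule}
\[
X_j^\dagger=\psi_j\bigl(X_j,V_j,p_{0,j}(\bZ_j),p_{1,j}(\bZ_j^\dagger)\bigr),
\]
estimated by plugging in $\widehat p_{0,j}(\bZ_j)$ and $\widehat p_{1,j}(\bZ_j^\star)$ from \eqref{eq:kernel}.

\begin{prop}[Categorical mediators]\label{prop:labels}
Suppose that, almost surely, each label rule is locally constant in its last two arguments at the point above, and returns a label with positive mass under $p_{1,j}(\bZ_j^\dagger)$. Then Theorem~\ref{thm:main} and Theorem~\ref{thm:effects}(a) below remain true.
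\end{prop}

For simplex transport followed by rounding, local constancy follows from the hypotheses of \citet[Assumption (A6) and Lemma 5.2]{FM26}. Positive mass ensures that the conditional laws of later nodes are defined.

\subsection{Necessity of the graph conditions}

\begin{thm}[Inconsistency of kernel ST]\label{thm:sharp}
Fix any kernel and bandwidths satisfying \ref{B1}. In each case below there are laws $\nu_0,\nu_1$ that factorize over $\G$ and satisfy \ref{B2}, and a node $c$, such that
\[
\limsup\,\PP\bigl(|X_c^\star-X_c^\dagger|=1\bigr)\ge\tfrac14 .
\]
\begin{enumerate}[label=(\roman*)]
\item $\G$ is not weakly moral. Here $\nu_0$ can be uniform on $(0,1)^d$.
\item $\G$ has an interior node. Here $\nu_1$ can be dominated at every node.
\end{enumerate}
\end{thm}

If $\G$ has no interior node, every law is dominated. Theorems~\ref{thm:main} and~\ref{thm:sharp} therefore give a complete classification.

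\begin{cor}[Classification of mediator graphs]\label{cor:table}
Assume \ref{B1}, with one bandwidth per group. Kernel ST is consistent for all pairs of a given type that satisfy \ref{B2} if and only if $\G$ is as follows.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
 & $\nu_1$ dominated & $\nu_1$ arbitrary\\
\midrule
$\nu_0$ dominated & any DAG & weakly moral\\
$\nu_0$ arbitrary & no interior node & no interior node\\
\bottomrule
\end{tabular}
\end{center}
\end{cor}

\subsection{Consistency of matched sequential transport}

Matching removes both obstructions. It also allows any fitted laws $\widehat P_{a,j}$, computed from sample $a$, that are consistent at a typical sample point.
\begin{enumerate}[label=(B\arabic*),start=3]
\item\label{B3} For all $a,j$ and every interval $B$, $\widehat P_{a,j}(B\mid\bZ)-P_{a,j}(B\mid\bZ)\pto0$, where $\bZ$ is the parent vector of node $j$ in a uniformly chosen row of sample $a$.
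\end{enumerate}
Under \ref{B1}, the estimator \eqref{eq:kernel} satisfies \ref{B3} for all laws (Lemma~\ref{lem:smooth}).

\begin{thm}[Consistency on every DAG]\label{thm:matched}
Under \ref{B2}--\ref{B3}, matched ST satisfies $\bX^\star\pto\bX^\dagger$.
\end{thm}

\begin{prop}[Assumption \ref{B2} cannot be deleted]\label{prop:atoms}
If $\G$ has an edge, no estimator based on the data and the variables $V_j$ converges in probability to $\bX^\dagger$ for all pairs $(\nu_0,\nu_1)$ that factorize over $\G$.
\end{prop}

\subsection{Implications for effect decomposition}

Without continuity, $\mu_0$ is defined only $\nu_0$-almost everywhere, so overlap must be stated through absolute continuity rather than supports. Fix a Borel set $\mathcal X$ with $\nu_1(\cdot\cap\mathcal X)\ll\nu_0$, and let $\eta=\PP(\bX^\dagger\notin\mathcal X)$. If $\nu_1\ll\nu_0$, we can take $\eta=0$.

\begin{thm}[Consistency of unit-level effects]\label{thm:effects}
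Assume \ref{B1}--\ref{B2}, that $Y$ is integrable in both groups, and that $g_a\to0$ and $n_ag_a^d\to\infty$. Use either (a) kernel ST, with $\nu_0$ and $\nu_1$ dominated at every node, or (b) matched ST, with no further assumption. Then, for every $\epsilon>0$,
\[
\PP\Bigl(\bigl|(\widehat\delta,\widehat\zeta,\widehat\tau)-(\delta^\dagger,\zeta^\dagger,\tau^\dagger)\bigr|>\epsilon\Bigr)\le\eta+o(1).
\]
\end{thm}

\section{Illustrations}\label{sec:ex}

\paragraph*{Gaussian noise.}
Let $X_j=m_{a,j}(\bZ_j)+\sigma_{a,j}(\bZ_j)\varepsilon_j$ in group $a$, with independent standard Gaussian noises and measurable functions $m_{a,j}$ and $\sigma_{a,j}>0$. Theorems~\ref{thm:main} and~\ref{thm:effects} apply on any DAG, with $\eta=0$. This includes linear models, where (A3) fails, and threshold models, where (A5) fails too.

\paragraph*{The COMPAS graph.}
In the application of \citet{FM26}, the only edges between mediators go from age to the number of prior offences and to the charge degree. There is no interior node, and both children are discrete. Kernel ST is thus consistent for any two distributions of these variables that factorize over the graph.

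\paragraph*{A graph that needs matching.}
Take $X_1\to X_2\to X_3\to X_4$ together with $X_1\to X_4$. Suppose that $X_2$ determines $X_1$, but only through digits finer than the bandwidth. Smoothing at node 3 then loses part of the dependence between $X_1$ and $X_3$. The numerical error is small, but it can change $X_4$ with a probability that does not vanish. The proof of Theorem~\ref{thm:sharp}(i) makes this precise.

\section{Discussion}\label{sec:disc}

Consistency of ST does not depend on smoothness. It depends on whether the transported parents fall where the treated data lie. Domination, the shape of the graph and matching are three ways to ensure that they do.

Our probabilities average over the sampled unit. A statement at a prescribed mediator value, which Theorem 5.1 of \citet{FM26} also allows, requires some continuity, since conditional laws are defined only up to null sets. Theorem~\ref{thm:main} concerns the estimator \eqref{eq:st}, and its proof uses the randomization of ranks. For other learners, only the matched version is covered. We do not give rates, and the causal interpretation of the effects requires the usual ignorability assumptions.

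\begin{thebibliography}{99}
\bibitem[Acciaio and Hou(2024)]{AH24} Acciaio, B. and Hou, S. (2024). Convergence of adapted empirical measures on $\RR^d$. \emph{Ann. Appl. Probab.}, 34:4799--4835.
\bibitem[Ansari and Wiesel(2026)]{AW26} Ansari, J. and Wiesel, J. (2026). Dependence measures via adapted optimal transport: stability and rates of convergence. arXiv:2606.07354.
\bibitem[Backhoff et~al.(2022)]{BBBW22} Backhoff, J., Bartl, D., Beiglb\"ock, M., and Wiesel, J. (2022). Estimating processes in adapted Wasserstein distance. \emph{Ann. Appl. Probab.}, 32:529--550.
\bibitem[Bartl and Eckstein(2025)]{BE25} Bartl, D. and Eckstein, S. (2025). Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270.
\bibitem[Beiglb\"ock et~al.(2023)]{BPP23} Beiglb\"ock, M., Pammer, G., and Posch, A. (2023). The Knothe--Rosenblatt distance and its induced topology. arXiv:2312.16515.
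\bibitem[De~Lara et~al.(2024)]{DL24} De Lara, L., Gonz\'alez-Sanz, A., Asher, N., Risser, L., and Loubes, J.-M. (2024). Transport-based counterfactual models. \emph{J. Mach. Learn. Res.}, 25.
\bibitem[Devroye(1982)]{Dev82} Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 4:154--157.
\bibitem[Devroye and Krzy\.zak(1989)]{DK89} Devroye, L. and Krzy\.zak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. \emph{J. Statist. Plann. Inference}, 23:71--82.
\bibitem[Devroye and Wagner(1980)]{DW80} Devroye, L. and Wagner, T. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. \emph{Ann. Statist.}, 8:231--239.
\bibitem[Dombry et~al.(2023)]{DMP23} Dombry, C., Modeste, T., and Pic, R. (2023). Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.
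\bibitem[Eder(2019)]{Eder19} Eder, M. (2019). Compactness in adapted weak topologies. arXiv:1905.00856.
\bibitem[Fernandes~Machado et~al.(2025)]{FM25} Fernandes Machado, A., Charpentier, A., and Gallic, E. (2025). Sequential conditional transport on probabilistic graphs for interpretable counterfactual fairness. \emph{Proc. AAAI}, 39.
\bibitem[Fernandes~Machado et~al.(2026)]{FM26} Fernandes Machado, A., Voitsitska, I., Charpentier, A., and Gallic, E. (2026). Sequential transport for causal mediation analysis. arXiv:2603.15182.
\bibitem[Pearl(2001)]{Pearl01} Pearl, J. (2001). Direct and indirect effects. \emph{Proc. UAI}, 411--420.
\bibitem[Ple\v{c}ko and Meinshausen(2020)]{PM20} Ple\v{c}ko, D. and Meinshausen, N. (2020). Fair data adaptation with quantile preservation. \emph{J. Mach. Learn. Res.}, 21(242):1--44.
\bibitem[Robins and Greenland(1992)]{RG92} Robins, J. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology}, 3:143--155.
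\bibitem[R\"uschendorf(2009)]{Rus09} R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference}, 139:3921--3927.
\bibitem[Stone(1977)]{Stone77} Stone, C. (1977). Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620.
\bibitem[van~der Vaart(1998)]{vdV98} van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\appendix

\section{Additional definitions and mathematical background}\label{app:tools}

We omit the sample-size index from sequences.

\subsection{Contiguity and quantiles}

Contiguity is equivalent to tightness of the likelihood ratio under the law of $W$ \citep[Chapter 6]{vdV98}. Hence $W\ctg\lambda$ if and only if, for each $\epsilon>0$, there are a constant $L$ and events $E$ such that
\begin{equation}\label{eq:ctg}
\limsup\PP(E^c)\le\epsilon,\qquad \PP(E\cap\{W\in\cdot\})\le L\lambda .
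\end{equation}
The events can be chosen in $\sigma(W)$. Contiguity is transitive. It is preserved by measurable maps, by independent products, and by changes of law that vanish in total variation.

The next lemma is a standard use of Lusin's theorem. The same principle underlies the modulus of continuity of \citet{Eder19}, used by \citet{BPP23}.

\begin{lme}\label{lem:lusin}
Let $\lambda$ be a fixed law on $\RR^k$ and $\varphi$ a Borel map into a separable normed space. If $W\ctg\lambda$, $W'\ctg\lambda$ and $W-W'\pto0$, then $\varphi(W)-\varphi(W')\pto0$.
\end{lme}
\begin{proof}
The map $\varphi$ is uniformly continuous on compact sets of $\lambda$-mass arbitrarily close to $1$. By \eqref{eq:ctg}, $W$ and $W'$ lie in such a set with limiting probability arbitrarily close to $1$.
\end{proof}

\begin{lme}\label{lem:quant}
Let $\widehat F,F$ be random distribution functions with quantile functions $\widehat Q,Q$. Suppose that $\widehat F(q)\pto F(q)$ for all rational $q$, that $\widehat U\pto U\in(0,1)$, and that $U$ has a conditional density given $F$. Then $\widehat Q(\widehat U)\pto Q(U)$.
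\end{lme}
\begin{proof}
Every subsequence has a further one along which all these convergences are almost sure. Along it, $\widehat F\to F$ weakly, so $\widehat Q\to Q$ at the continuity points of $Q$. Almost surely $U$ is such a point, and monotonicity gives the claim.
\end{proof}

\subsection{Kernel smoothing at anchored points}

We say that $W$ is \emph{$h$-anchored} to a fixed law $\lambda$ on $\RR^k$ if, on an extended probability space, $W=W'+O_p(h)$ with $W'\ctg\lambda$. This is a property of the laws of $W$, which may be singular with respect to $\lambda$. The anchor $W'$ can always be generated from $W$ and independent randomness. Put $D(y)=\int K_h(y-w)\,\lambda(dw)$. The following lemma extends the covering argument of \citet{DK89} to anchored points.

\begin{lme}\label{lem:smooth}
Let $\kappa$ be as in \ref{B1}, $k\le d$, $h\to0$ and $nh^k\to\infty$. Let $W$ be $h$-anchored to $\lambda$.
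\begin{enumerate}[label=(\roman*)]
\item We have $nD(W)\pto\infty$. If $\xi$ has conditional law $K_h(W-w)\lambda(dw)/D(W)$ given $W$, then $\xi\ctg\lambda$ and $\xi-W=O_p(h)$.
\item Fix $\ell$ and consider $n$ pairs $(Z^m,Y^m)$. Suppose that $n-\ell$ of them are i.i.d.\ and independent of $W$, from a fixed law with $Z\sim\lambda$, $\EE|Y|<\infty$ and $\mu(z)=\EE[Y\mid Z=z]$. The other $\ell$ are arbitrary, with responses $O_p(1)$. Then, for any $W''\ctg\lambda$ with $W''-W\pto0$,
\[
\frac{\sum_mK_h(W-Z^m)}{nD(W)}\pto1,\qquad
\frac{\sum_mK_h(W-Z^m)Y^m}{\sum_mK_h(W-Z^m)}-\mu(W'')\pto0 .
\]
\end{enumerate}
\end{lme}

For $k=0$, we have $D=1$ and (ii) is the law of large numbers. Taking for $W=W''$ one of the sample points, with $\ell=1$, gives \ref{B3}.

\begin{proof}
(i) Fix $\epsilon>0$. Choose $R,L$ and events $E\in\sigma(W,W')$ such that \eqref{eq:ctg} holds for $W'$ and $|W-W'|\le Rh$ on $E$. Partition $\RR^k$ into a grid of cubes of side $h$, and let $C(z)$ be the cube containing $z$. With $c=\kappa(R+\sqrt k)>0$, we have on $E$
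\[
D(W)\ge c\,\lambda(C(W')),\qquad K_h(W-w)\le\kappa\bigl((|W'-w|/h-R)_+\bigr).
\]
A fixed ball meets $O(h^{-k})$ cubes. For fixed $b$, those with $\lambda(C)\le b/n$ have total mass $O(1/(nh^k))\to0$. Thus $n\lambda(C(\cdot))\to\infty$ in $\lambda$-probability. Since $W'\ctg\lambda$ and $\epsilon$ is arbitrary, $nD(W)\pto\infty$.

Now integrate over $W'$ one cube at a time. The mass of the cube cancels against the lower bound on $D(W)$. For all $\varphi\ge0$ and $t\ge0$, this gives
\begin{equation}\label{eq:cover}
\EE\bigl[\one_E\,\varphi(\xi)\,\one\{|\xi-W'|\ge th\}\bigr]\le\frac Lc\,\gamma(t)\int\varphi\,d\lambda,
\end{equation}
where
\[
\gamma(t)=\sup_w\sum_C\ \sup_{z\in C}\ \kappa\bigl((|z-w|/h-R)_+\bigr)\one\{|z-w|\ge th\}.
\]
By scaling, $\gamma$ does not depend on $h$. The integrability of $r^{k-1}\kappa(r)$ gives $\gamma(0)<\infty$ and $\gamma(t)\to0$ as $t\to\infty$. Taking $t=0$ yields $\xi\ctg\lambda$, and taking $\varphi=1$ yields $\xi-W=O_p(h)$.

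(ii) We show that $(nD(W))^{-1}\sum_mK_h(W-Z^m)Y^m-\mu(W')\pto0$. Both claims then follow, using the case $Y=1$ and Lemma~\ref{lem:lusin}. The $\ell$ exceptional pairs contribute $o_p(1)$ by (i), so we discard them.

Suppose first that $|Y|\le b$. Given $(W,W')$, the normalized sum has variance at most $b^2/(nD(W))$ and mean $(1-\ell/n)\EE[\mu(\xi)\mid W,W']$. By (i), Lemma~\ref{lem:lusin} and boundedness, $\EE|\mu(\xi)-\mu(W')|\to0$. This proves the bounded case. In general, truncate $Y$ at level $b$. By \eqref{eq:cover} and \eqref{eq:ctg}, the resulting changes in the normalized sum and in $\mu(W')$ have absolute expectation on $E$ at most a constant times $\EE[|Y|\one\{|Y|>b\}]$. Let $b\to\infty$, and then $\epsilon\to0$.
\end{proof}

Let $\lambda_{a,j}$ be the law of $\bZ_j$ in group $a$. Let $D_{a,j}$ be the function $D$ for this law and $h=h_{a,j}$. The \emph{smoothed conditional law} is
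\[
P^h_{a,j}(\cdot\mid\bz)=\frac1{D_{a,j}(\bz)}\int P_{a,j}(\cdot\mid w)\,K_{h_{a,j}}(\bz-w)\,\lambda_{a,j}(dw).
\]
Suppose that $\nu_a$ is dominated at $j$, and let $\bZ\sim\lambda_{a,j}$. Apply Lemma~\ref{lem:smooth}(i) to $W=\bZ$, and Lemma~\ref{lem:lusin} to the bounded map $\bz\mapsto f(\cdot\mid\bz)\in L^1(\sigma)$. We get $\EE\|f(\cdot\mid\xi)-f(\cdot\mid\bZ)\|_{L^1(\sigma)}\to0$. By convexity,
\begin{equation}\label{eq:tv}
\EE\bigl\|P^h_{a,j}(\cdot\mid\bZ)-P_{a,j}(\cdot\mid\bZ)\bigr\|_{\mathrm{TV}}\to0 .
\end{equation}

\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:ranks}}

\begin{proof}
(i) We use only \ref{B2} and \ref{B3}. The fitted probabilities of $(-\infty,x)$ and $(-\infty,x]$ at $\bZ_j$ converge for every rational $x$ and every $x$ in the countable set of \ref{B2}. If $X_j$ lies in that set, the claim follows. Otherwise $X_j$ is not an atom of $P_{0,j}(\cdot\mid\bZ_j)$, and we bracket it by rationals.

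(ii) Let $\mathcal F_j=\sigma(\mathcal S,X_{1:j},V_{1:j})$. For $j\le t$ and $\epsilon>0$, we find $L$ and $E_j\in\mathcal F_j$ with $\limsup\PP(E_j^c)\le\epsilon$ and
\begin{equation}\label{eq:onestep}
\PP\bigl(E_j\cap\{\widehat U_j\in\cdot\}\mid\mathcal F_{j-1}\bigr)\le2L\,\Leb .
\end{equation}
Iterating this bound gives \eqref{eq:ctg} on $\bigcap_jE_j$, with constant $(2L)^t$.

Fix $j$, and abbreviate $n=n_0$, $D=D_{0,j}(\bZ_j)$ and $P^h=P^h_{0,j}(\cdot\mid\bZ_j)$. Let $M=\sum_mK_m\delta_{x_m}$, where the sum runs over the other $n-1$ untreated rows, $x_m=X_j^{0,m}$, and $K_m=K_{h_{0,j}}(\bZ_j-\bZ_j^{0,m})\le1$. Let $N=M(\RR)+1$. The unit has weight $1$, so
\[
N\widehat U_j=r(M):=M(-\infty,X_j)+V_j\bigl(M\{X_j\}+1\bigr).
\]
Let $q^M_x$ be the uniform density on $[M(-\infty,x),\,M(-\infty,x]+1]$, and put $g=\int q^M_x\,P^h(dx)$. Given $\mathcal F_{j-1}$, this is the density that $r(M)$ would have if $X_j$ were drawn from $P^h$. We claim that
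\begin{equation}\label{eq:four}
\EE\bigl[g(r(M))\mid\bZ_j,X_j,V_j\bigr]\le\frac4{nD}.
\end{equation}

To see this, add one more independent row. Let $M^+$ be the weighted measure of the resulting $n$ rows, and let $M^m=M^+-K_m\delta_{x_m}$. By the definition of $P^h$ and exchangeability, the left side of \eqref{eq:four} is $(nD)^{-1}$ times the conditional expectation of
\[
\Sigma=\sum_mK_m\,q^{M^m}_{x_m}\bigl(r(M^m)\bigr).
\]
For an atom $y$ of $M^+$, let $H_y=[M^+(-\infty,y),M^+(-\infty,y]]$. These intervals have disjoint interiors. If $x_m=y$, then $q^{M^m}_y\le1/\max(1,|H_y|)$, because $K_m\le1$. So the rows with $x_m=y$ contribute at most $\min(|H_y|,1)$ to $\Sigma$. Moreover $r(M^+)-1\le r(M^m)\le r(M^+)$, so they contribute only if $H_y$ meets $[r(M^+)-2,r(M^+)]$. The intervals inside this window have total length at most $2$, and at most two others meet it. Hence $\Sigma\le4$, which proves \eqref{eq:four}.

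Lemma~\ref{lem:smooth} gives $N/(nD)\pto1$, so $Ng(r(M))=O_p(1)$. Let $f$ and $f^h$ be the $\sigma$-densities of $P_{0,j}(\cdot\mid\bZ_j)$ and $P^h$, and set
\[
E_j=\{f(X_j)\le2f^h(X_j)\}\cap\{Ng(N\widehat U_j)\le L\}.
\]
The first event fails with probability at most $2\EE\|f-f^h\|_{L^1(\sigma)}$, which tends to $0$ by \eqref{eq:tv}. The second fails with limiting probability at most $\epsilon$ if $L$ is large. Given $\mathcal F_{j-1}$, the variable $X_j$ has density $f$, by the factorization of $\nu_0$. The measure in \eqref{eq:onestep} therefore has density at most $2Ng(Nu)\one\{Ng(Nu)\le L\}\le2L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chain}}

\begin{proof}
We drop the group index $1$. Each coordinate of $\widehat\Phi(\bU^\circ)$ is copied from a treated row, which we call its \emph{donor}. We first study donors drawn from the population, and then compare them with donors drawn from the sample.

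\emph{Step 1: population donors.}
Define $\bar\bX$ recursively. Given the past, draw a row $\xi^j$ with density
\[
K_{h_j}(\bar\bZ_j-\xi^j_{\pa(j)})\big/D_j(\bar\bZ_j)
\]
relative to the law of a treated row, and set $\bar X_j=\xi^j_j$. Then $\bar\bX$ factorizes over $\G$, with conditional laws $P^h_j$. We claim that $\bar\bZ_j$ is $h_j$-anchored to $\lambda_j$ for every non-root $j$.

Under \ref{C1}, couple $\bar\bX$ maximally with a draw from $\nu$, one node at a time. This gives
\begin{equation}\label{eq:tvchain}
\|\mathcal L(\bar\bX_{1:s})-\nu_{1:s}\|_{\mathrm{TV}}\le\sum_{j\le s}\int\|P^h_j(\cdot\mid\bz)-P_j(\cdot\mid\bz)\|_{\mathrm{TV}}\,\lambda_j(d\bz)\to0
\end{equation}
by \eqref{eq:tv}, where $\nu_{1:s}$ is the marginal of $\nu$. All parents are among $1,\dots,s$, so $\bar\bZ_j$ is its own anchor.

Under \ref{C2} we use induction on $j$, in the spirit of Lemma 2.4 of \citet{BE25}. Write $\mathrm{fa}(p)=\pa(p)\cup\{p\}$. If the claim holds at $p$, Lemma~\ref{lem:smooth}(i) gives $\xi^p_{\pa(p)}\ctg\lambda_p$ and $\xi^p_{\pa(p)}-\bar\bZ_p=O_p(h_p)$. Given its parent coordinates, the rest of $\xi^p$ has its usual conditional law. So $\xi^p$ is contiguous to the law of a treated row. Since $\bar X_p=\xi^p_p$, the vector $\bar\bX_{\mathrm{fa}(p)}$ is $h_p$-anchored to the corresponding marginal of $\nu$. If $p$ is a root, it has exactly that law.

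Now let $p_1$ be the last parent of $j$, and let $J_1=\pa(j)\cap\mathrm{fa}(p_1)$. Every other parent of $j$ is non-adjacent to $p_1$. By weak morality it shares no ancestor with $p_1$, and hence none with $J_1$. Repeating this on the remaining parents partitions $\pa(j)$ into blocks $J_i\subset\mathrm{fa}(p_i)$, with $p_i\in\pa(j)$ and pairwise disjoint sets of ancestors. These blocks are independent under any law that factorizes over $\G$, in particular under $\nu$ and under $\mathcal L(\bar\bX)$. Each $\bar\bX_{J_i}$ is $h_j$-anchored, by the bandwidth condition in \ref{C2}. Choosing the anchors independently proves the claim at $j$.

\emph{Step 2: sample donors.}
At node $j$, sort the treated rows by their $j$th coordinate, breaking ties by index, and lay their normalized weights end to end on $(0,1)$. Let $I_j$ be the row whose interval contains $U^\circ_j$. Then $\widehat\Phi_j(\bU^\circ)=X_j^{I_j}$ and
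\[
\PP(I=i\mid\mathcal S)=\prod_{j=1}^d\frac{K_{h_j}(\bz_j-\bZ_j^{i_j})}{N_j(\bz_j)},
\]
where $\bz_j=(X_p^{i_p})_{p\in\pa(j)}$ and $N_j(\bz)=\sum_mK_{h_j}(\bz-\bZ_j^m)$.

Define a second law $\bar\PP$ for $(\mathcal S,I,\bU^\circ)$ as follows. Choose distinct positions $I_1,\dots,I_d$ uniformly, and plant the rows $\xi^1,\dots,\xi^d$ there. Draw all other rows independently from their usual laws. Finally, draw $\bU^\circ$ from its conditional law given $(\mathcal S,I)$ under $\PP$. Under $\bar\PP$ we have $\widehat\Phi(\bU^\circ)=\bar\bX$. On distinct tuples $I$, the likelihood ratio is
\[
\Lambda=\frac{d\PP}{d\bar\PP}=n(n-1)\cdots(n-d+1)\prod_{j=1}^d\frac{D_j(\bar\bZ_j)}{N_j(\bar\bZ_j)} .
\]
Under $\bar\PP$, the $n-d$ unplanted rows are independent of $\bar\bX$. Step 1 and Lemma~\ref{lem:smooth}(ii), with $\ell=d$, show that $\Lambda\to1$ in $\bar\PP$-probability. Therefore
\begin{equation}\label{eq:plant}
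\|\PP-\bar\PP\|_{\mathrm{TV}}=\bar\EE(1-\Lambda)_+\to0 ,
\end{equation}
and convergence in probability is the same under the two laws.

\emph{Step 3: induction.}
Suppose that $\widehat\Phi_p(\bU^\circ)\pto\Phi_p(\bU^\circ)$ for all $p<j$. Under $\bar\PP$, apply Lemma~\ref{lem:smooth}(ii) with $W=\bar\bZ_j$, $W''=\Phi_{\pa(j)}(\bU^\circ)$ and responses $\one\{X_j^m\in B\}$. Here $W''\ctg\lambda_j$ by \eqref{eq:plant}. This gives the proposition at node $j$. Lemma~\ref{lem:quant} then gives $\widehat\Phi_j(\bU^\circ)\pto\Phi_j(\bU^\circ)$, which continues the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $j$ and $B$, and let $t=\min(j-1,s)$. The difference in Proposition~\ref{prop:chain} is a function of $(\mathcal S,\bU^\circ_{1:t})$. The nodes $1,\dots,t$ are roots or interior, so $\nu_0$ is dominated at each of them. By Proposition~\ref{prop:ranks}(ii), the difference still tends to zero when $\widehat\bU$ replaces $\bU^\circ$.

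Next, apply Lemma~\ref{lem:lusin} to $\widehat\bU_{1:t}$, $\bU_{1:t}$ and the fixed Borel map $\bu_{1:t}\mapsto P_{1,j}(B\mid\Phi_{\pa(j)}(\bu))$. Its hypotheses hold by Proposition~\ref{prop:ranks}. Together, these two facts give
\begin{equation}\label{eq:key}
\widehat P_{1,j}(B\mid\bZ_j^\star)\pto P_{1,j}(B\mid\bZ_j^\dagger).
\end{equation}
Finally, $\widehat U_j\pto U_j$, and $U_j$ is uniform given $\bZ^\dagger_j$. Lemma~\ref{lem:quant} yields $X_j^\star\pto X_j^\dagger$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:labels}}

\begin{proof}
At a node with a label rule, take a new independent uniform variable $V_j'$, include it in $\mathcal F_j$, and redefine
\[
U_j=\rho\bigl(X^\dagger_j,V'_j;P_{1,j}(\cdot\mid\bZ_j^\dagger)\bigr),\qquad
\widehat U_j=\rho\bigl(X^\star_j,V'_j;\widehat P_{1,j}(\cdot\mid\bZ_j^\star)\bigr).
\]
By the positive-mass assumption, $\bX^\dagger=\Phi(\bU)$ still holds and each $U_j$ has a conditional density given the past. Hence $\mathcal L(\bU)\ll\Leb$ and $\mathcal L(\bX^\dagger)\ll\nu_1$. This is all that Lemmas~\ref{lem:lusin} and~\ref{lem:quant} require of the limits.

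We check by induction that $\widehat U_j\pto U_j$, that $X^\star_j=\widehat\Phi_j(\widehat\bU)$ with probability tending to one, and that \eqref{eq:onestep} holds at dominated nodes. These properties for the earlier nodes give \eqref{eq:key} at node $j$, exactly as above. At a node without a label rule, nothing else changes. At a node with one, \eqref{eq:key}, \ref{B3} and local constancy give $\PP(X_j^\star=X_j^\dagger)\to1$. The fitted mass of $X_j^\star$ then converges to a positive limit, and the first two properties follow. On the event that this mass is at least $1/L$, the variable $\widehat U_j$ is conditionally uniform on an interval of length at least $1/L$. This gives \eqref{eq:onestep}. The proofs of Theorems~\ref{thm:main} and~\ref{thm:effects}(a) now apply.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Both constructions choose scales and sample sizes alternately, as in slow-convergence arguments such as that of \citet{Dev82}. Let $b=(b_m)_{m\ge1}$ and $b'$ be independent sequences of fair bits. For scales $a_1=1$ and $0<a_{m+1}\le a_m/3$, put
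\[
e(b)=\sum_ma_mb_m,\qquad e^-(b)=\sum_ma_{m+1}b_m .
\]
Both maps are strictly increasing for the lexicographic order. \emph{Truncation at level $l$} sets $a_m=0$ for $m>l$. After truncation, $e(b)$ encodes exactly $b_{1:l}$, while $e^-(b)$ encodes exactly $b_{1:l-1}$.

\begin{proof}[Proof of (i)]
Let $p<q$ be non-adjacent parents of a node $c$ that have a common ancestor, and let $t$ be their last common ancestor. Take directed paths from $t$ to $p$ and from $t$ to $q$, the first being trivial if $t=p$. They meet only at $t$. Let $\Gamma$ be the set of their nodes. The predecessor of $q$ on its path is not $p$.

Let $\nu_0$ be uniform. With another independent fair bit $\beta$, define $\nu_1$ by
\[
X_p=e(b),\qquad X_q=\beta\,e(b)+(1-\beta)\,e(b'),\qquad X_c=\beta,
\]
with $X_j=e^-(b)$ for $j\in\Gamma\setminus\{p,q\}$ and $X_j=0$ at all other nodes. This law factorizes over $\G$. Indeed, each node of $\Gamma\setminus\{t,q\}$ is a function of its predecessor. The predecessor of $q$ determines $b$, and hence all nodes before $q$. Finally, $X_c=\one\{X_p=X_q\}$ almost surely. Note that $\PP(X_c^\dagger=1)=1/2$.

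Suppose that $a_1,\dots,a_l$ have been chosen, and let $\nu^l$ be the truncated law, which has finite support. Generate $\widetilde\bX$ from the ranks $\bU$, using at each node its conditional law given its parents under $\nu^l$. The nodes before $q$ then have their joint law under $\nu^l$. The parents of $q$ reveal $b_{1:l-1}$, but not the last bit of $\widetilde X_p$. Hence
\[
\PP(\widetilde X_q=\widetilde X_p)=\tfrac12\cdot\tfrac12+\tfrac12\cdot2^{-l}.
\]
Because of the case $\beta=0$, the recursion stays in the support of $\nu^l$. On that support, $X_c=1$ forces $X_p=X_q$. So $\PP(\widetilde X_c=1)\le1/4+2^{-l-1}$.

Run kernel ST with a treated sample from $\nu^l$. At each parent value in the support, the fitted probabilities converge to the conditional ones, by the law of large numbers and because $\kappa(r)\to0$ as $r\to\infty$. Proposition~\ref{prop:ranks}(i), Lemma~\ref{lem:quant} and induction give $\PP(\bX^\star=\widetilde\bX)\to1$. We can thus fix sample sizes, further along the sequence than those of the previous level, at which $\PP(X^\star_c=1)\le1/4+2^{-l}$.

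At these sizes, fix a treated sample. For almost every $\bu$, the output $\widehat\Phi(\bu)$ is a continuous function of the treated data at this sample. This follows by induction on the nodes: the weights are continuous and positive, so the fitted law is weakly continuous, and so is its quantile at all but countably many $u_j$. Moreover, $\widehat\bU$ is independent of the treated sample. It has a density, since it is uniform on a box given the untreated sample.

Samples from $\nu_1$ and $\nu^l$ built from the same bits differ by at most $2a_{l+1}$ in each entry. By dominated convergence, we can choose $a_{l+1}$ so small that their outputs $X_c^\star\in\{0,1\}$ differ with probability at most $2^{-l}$, whatever the later scales are. For the final law $\nu_1$, this gives $\liminf\PP(X_c^\star=1)\le1/4$, and the claim follows.
\end{proof}

\begin{proof}[Proof of (ii)]
Take a path $r\to p\to c$. Under $\nu_0$, let $X_r$ be uniform on $(0,1)$ and independent of $b$, and let $X_p=X_r+e(b)$. Under $\nu_1$, let $X_p$ be uniform on $(0,1)$ and $X_c=\one\{X_p\in O\}$. Here $O\subset(0,1)$ is an open set of measure at most $1/4$ containing all dyadic rationals of $(0,1)$. All other coordinates are $0$. Both laws factorize over $\G$, \ref{B2} holds, and $\PP(X_c^\dagger=1)\le1/4$. The output $X_c^\star$ depends only on the treated sample, on $\widehat U_p$, and on $\widehat U_c=V_c$.

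Truncate $\nu_0$ at level $l$, and condition on the unit. Since $n_0h_{0,p}\to\infty$, Chebyshev's inequality shows that $\widehat U_p$ is within $o_p(1)$ of the conditional probability that $\xi+e(b')<X_r+e(b)$. Here $\xi$ has density proportional to $K_{h_{0,p}}(X_r-\cdot)$ on $(0,1)$. It converges to $X_r$, and lies below $X_r$ with probability tending to $1/2$. Therefore
\[
\widehat U_p\pto\Delta:=\sum_{m\le l}2^{-m}b_m+2^{-l-1}\in O .
\]

In the treated group, all weights at node $p$ are equal. So $X_p^\star$ is a uniform order statistic whose index is independent of the treated sample, and $X_p^\star\pto\Delta$. Given this index and $X_p^\star$, the remaining points are uniform on either side of $X_p^\star$. With $h=h_{1,c}$, the total weight at node $c$ is thus at least a constant times $n_1h$, with probability tending to one. Let $\epsilon$ be half the distance from $\Delta$ to $O^c$. With probability tending to one, the rows with $X_p\notin O$ have total weight at most $n_1\kappa(\epsilon/h)=o(n_1h)$. Hence $\PP(X_c^\star=1)\to1$.

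Fix sample sizes, beyond those of the previous level, at which this probability is at least $1-2^{-l}$. The untreated values of $X_p$ are almost surely distinct. Choose $a_{l+1}$ so small that, with probability at least $1-2^{-l}$, perturbations of size $2a_{l+1}$ preserve their order. On that event, removing the truncation changes neither $\widehat U_p$ nor $X_c^\star$. For the final law, $\limsup\PP(X_c^\star=1)=1$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matched}}

\begin{proof}
Because of the random ordering, the unit occupies a uniform position $I$, independent of the ordered data and of the draws made by the algorithm. The proof of Proposition~\ref{prop:ranks}(i) gives $\widehat\bU\pto\bU$. At a root, \ref{B3} and Lemma~\ref{lem:quant} suffice.

Let $j$ be a non-root node, and assume the claim for the earlier nodes. Let $\mathcal W$ be the transport distance for the metric $|\cdot|\wedge1$, which metrizes weak convergence. The optimal cost at node $j$ is at most
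\[
\frac1{n_0}\sum_i\bigl(|\bZ_j^{\star,i}-\bZ_j^{\dagger,i}|\wedge1\bigr)
+\mathcal W\Bigl(\frac1{n_0}\sum_i\delta_{\bZ_j^{\dagger,i}},\ \frac1{n_1}\sum_m\delta_{\bZ_j^{1,m}}\Bigr).
\]
The first term tends to zero in mean by the induction hypothesis. So does the second, since both empirical measures come from i.i.d.\ samples of $\lambda_{1,j}$. The matched parent vector $\bZ'=\bZ_j^{1,m(I)}$ therefore satisfies $\bZ'-\bZ_j^\star\pto0$, and hence $\bZ'\pto\bZ^\dagger_j$.

The second marginal of $\pi$ is uniform, so $m(I)$ is uniform given the ordered data. Thus $\bZ'\sim\lambda_{1,j}$, and \ref{B3} applies at $\bZ'$. Together with Lemma~\ref{lem:lusin}, this gives $\widehat P_{1,j}(B\mid\bZ')\pto P_{1,j}(B\mid\bZ_j^\dagger)$ for every interval $B$. Lemma~\ref{lem:quant} completes the induction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:atoms}}

\begin{proof}
Take an edge $r\to p$. Under $\nu_1$, let $X_p$ be uniform, so that $X_p^\dagger=U_p$. Under $\nu_0$, let $X_r$ be uniform and $X_p=\sum_m2^{-m}b_m$. All other coordinates are $0$. Let $\theta_m:(0,1)\to\{0,1\}$ be constant on the dyadic intervals of level $L_m$, where $L_1<L_2<\cdots$. In model $(\theta,l)$, we set $b_m=\theta_m(X_r)$ for $m\le l$, and the other bits are fair and independent. For $l<\infty$, the rank $U_p$ is uniform and independent of $V_p$. For $l=\infty$, it equals $V_p$.

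Suppose that an estimator $\widehat X_p$ is consistent in all these models, and let $G=\{|\widehat X_p-V_p|\le1/8\}$. Given $L_1,\dots,L_l$, there are finitely many models $(\theta,l)$. Choose sample sizes, increasing with $l$, at which $\PP(G)\le1/3$ in all of them. Then choose $L_{l+1}$ so large that the untreated values of $X_r$ lie in distinct dyadic intervals of that level with probability at least $2/3$.

Now let all the values of all the $\theta_m$ be independent fair bits. On the event just described, the data have the same law in models $(\theta,l)$ and $(\theta,\infty)$. So, at the chosen sizes, the average over $\theta$ of $\PP(G)$ in model $(\theta,\infty)$ is at most $2/3$. By consistency and dominated convergence this average tends to $1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:effects}}

\begin{proof}
Lemma~\ref{lem:smooth}(ii), with $\ell=1$, gives $\widehat\mu_0(\bX)\pto\mu_0(\bX)$. Let $W$ be the counterfactual profile at which the regressions are evaluated. We show that $W\pto\bX^\dagger$, that $W\ctg\nu_1$, and that
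\begin{equation}\label{eq:mu}
\widehat\mu_1(W)-\mu_1(W)\pto0,\qquad \one_{\mathcal X}(W)\bigl(\widehat\mu_0(W)-\mu_0(W)\bigr)\pto0 .
\end{equation}
Lemma~\ref{lem:lusin}, applied to $\mu_0$, $\mu_1$ and $\one_{\mathcal X}$, then gives convergence of the three effects on the event $\{\bX^\dagger\in\mathcal X\}$. This proves the theorem.

(a) Here $W=\widehat\Phi(\widehat\bU)$, which converges to $\bX^\dagger$ by Theorem~\ref{thm:main}. We first work under the law $\bar\PP$ from the proof of Proposition~\ref{prop:chain}. As $\nu_1$ is dominated at every node, \eqref{eq:tvchain} holds with $d$ in place of $s$, so $\bar\bX\ctg\nu_1$. The planted rows are contiguous to the law of a treated row, so their outcomes are $O_p(1)$. Lemma~\ref{lem:smooth}(ii) gives the first part of \eqref{eq:mu} at $\bar\bX$.

Next, replace $\bar\bX$ by an independent draw from $\nu_0$ whenever $\bar\bX\notin\mathcal X$. The resulting point is contiguous to $\nu_0$ and independent of the untreated rows of $\mathcal S$. By Lemma~\ref{lem:smooth}, on $\{\bar\bX\in\mathcal X\}$ the estimate computed from these rows is $\mu_0(\bar\bX)+o_p(1)$, and its total weight tends to infinity.

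All these statements concern functions of $(\mathcal S,\bU^\circ)$. They pass to $\PP$ by \eqref{eq:plant}, and then to $(\mathcal S,\widehat\bU)$ by Proposition~\ref{prop:ranks}(ii) with $t=d$. Finally, the unit's own row has weight at most $1$, so it changes $\widehat\mu_0(W)$ by $o_p(1)$ on $\{W\in\mathcal X\}$.

(b) Apply the proof of Theorem~\ref{thm:matched} to the final matching. It shows that $W\pto\bX^\dagger$, and that $W$ is the profile of a treated row chosen uniformly and independently of the ordered data. So $W\sim\nu_1$, and $W$ is independent of the other treated rows and of $\widehat\mu_0$. Lemma~\ref{lem:smooth}(ii), with the same replacement outside $\mathcal X$, gives \eqref{eq:mu}.
\end{proof}

\end{document}
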